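# ON THE EXACT QUALIFICATION CONDITION FOR ROBUST SUBDIFFERENTIAL CALCULUS IN LOCALLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Nous affaiblissons la condition de qualification de Combari, Laghdir et Thibault. Lorsque la fonction étudiée possède une minorante affine continue, la nouvelle condition caractérise la persistance de la formule du sous-différentiel sous les petites perturbations convexes uniformes.

ABSTRACT. Let $F$ and $g$ be proper convex functions on locally convex spaces. We prove the conjugate and subdifferential formulas for $\Phi(x)=\inf_v[F(x,v)+g(v)]$, and hence for $f+g\circ h$, under a condition strictly weaker than that of Combari, Laghdir and Thibault. If $\Phi\not\equiv+\infty$ has a continuous affine minorant, this condition is necessary and sufficient for the subdifferential formula to survive all uniformly small convex perturbations of $F$ and $g$. For lower semicontinuous data, lower semicontinuous perturbations suffice, provided the difference of the domains spans a metrizable or separable subspace. This yields a converse of the Attouch–Brézis theorem in Fréchet spaces. Under a Lindelöf assumption on the epigraphs, the formulas follow from a still weaker condition.

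## 1. Introduction.

Lagrange multiplier rules and duality theorems in convex optimization rest on the formula for the subdifferential of a sum, or more generally of $f+g\circ h$. Here $h$ is a mapping from $X$ to $Y$ which is convex with respect to a cone $Y_+$, and $g$ is nondecreasing on $\operatorname{im}h+Y_+$.

The formula can fail unless a qualification condition is imposed. For sums, Moreau and Rockafellar assumed continuity of one function at a point of the domain of the other. Attouch and Brézis [2] treated lower semicontinuous (lsc) functions on a Banach space for which $\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)$ is a closed subspace. Azé [3] covered both cases, in normed spaces, by a condition on sublevel sets. Combari, Laghdir and Thibault [6, Section 4] then obtained the conjugate and subdifferential formulas for $f+g\circ h$ in all locally convex spaces under the condition

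$$(C.Q_0)\quad\left\{\begin{array}{l}\text{for every neighbourhood }V\text{ of }0\text{ in }X\text{ there is }\lambda\in\mathbb R\text{ with}\\ 0\in\operatorname{int}_Z\big([g\le\lambda]-h([f\le\lambda]\cap\operatorname{dom}h\cap\lambda V)-Y_+\big).\end{array}\right.$$

The space $Z$ is the span of $\operatorname{dom}g-h(\operatorname{dom}f\cap\operatorname{dom}h)-Y_+$, with the topology inherited from the Mackey topology of $Y$. Zălinescu [14, Sections 2.7 and 2.8] gives a systematic account of such conditions, including versions for general perturbation functions.

Later work characterized the conjugate formula for fixed data through the epigraphs of the conjugates: see Burachik and Jeyakumar [5], Boţ, Grad and Wanka [4] and, without semicontinuity, Li, Fang, López and López [9]. Recent results in finite dimension are due to Scott [12] and Vielma [13]. The epigraph conditions, being equivalent to the formula, cannot be weakened. They can, however, be destroyed by an arbitrarily small uniform change of the functions, whereas $(C.Q_0)$ is unaffected by any bounded change.

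We determine the weakest condition having this robustness. Our results concern the function $\Phi(x)=\inf_v[F(x,v)+g(v)]$, of which $f+g\circ h$ is a special case. In the necessity statements, $\Phi$ is assumed to have a continuous affine minorant.

- Theorem 1 proves both formulas under a condition $(C.Q_1)$ which is strictly weaker than $(C.Q_0)$. It also shows, in every locally convex space, that $(C.Q_1)$ holds as soon as the subdifferential formula survives uniformly small convex perturbations of $F$ and $g$.
- Theorem 2 shows that for lsc data only lsc perturbations are needed, if $Z$ is separable or countably tight (for instance metrizable).
- Theorem 3 weakens $(C.Q_1)$ further when the product of the epigraphs is weakly Lindelöf. It covers cases where the value function is not Mackey continuous on $Z$.

It follows that Azé's condition in normed spaces, and the Attouch–Brézis condition for lsc functions on Fréchet spaces, are necessary for robustness. In the second case it is enough to test the formula at one prescribed point.

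The sufficiency of $(C.Q_1)$ is a short Hahn–Banach argument, and the main work lies in the converses. The closest earlier converse known to us is that of Ernst and Théra [8]. They showed that, in Banach spaces, the interior point condition is necessary when the formulas are required for a whole class of lsc functions specified through their domains. Here the functions are given, only arbitrarily small changes of them are allowed, and no completeness is assumed. The idea of testing a property against small uniform perturbations is taken from Adly, Ernst and Théra [1], who characterized in this way the semicoercivity of one lsc convex function on a reflexive Banach space.

Section 2 fixes the notation and Section 3 constructs the perturbations. The three theorems are proved in Section 4. Section 5 relates them to the conditions above and gives examples.

## 2. Notation and definitions.

Let $X$ and $Y$ be real Hausdorff locally convex spaces with duals $X^*$ and $Y^*$. We use the usual symbols for domains, epigraphs, conjugates, subdifferentials, sublevel sets $[\varphi\le\lambda]$ and indicator functions $\delta_C$. Conjugates will also be evaluated at discontinuous linear forms.

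A *pair* $(F,g)$ consists of convex functions $F:X\times Y\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ having a *feasible point*, that is, a point $(x,v)\in\operatorname{dom}F$ with $v\in\operatorname{dom}g$. The pair is lsc if both functions are. We put

$$\Phi(x):=\inf_{v\in Y}[F(x,v)+g(v)],\qquad D:=\operatorname{dom}g-\operatorname{proj}_Y(\operatorname{dom}F),\qquad Z:=\operatorname{Vect}D .$$

The set $D$ is convex and contains $0$. We write $Z'$ for the algebraic dual of $Z$. The dual $Z^*$ of $Z$, for the topology induced by $Y$, consists of the restrictions of the elements of $Y^*$. The Mackey topology of the duality $(Z,Z^*)$ is denoted by $\tau(Z,Z^*)$ (see [11]).

For $x^*\in X^*$, the value function

$$p_{x^*}(z):=\inf_{x,v}\,[F(x,v)+g(v+z)-\langle x^*,x\rangle]$$

is convex with domain $D$. For any linear form $\xi$ on $Y$ we have

$$d(x^*,\xi):=F^*(x^*,-\xi)+g^*(\xi)=\sup_{z\in Z}[\xi(z)-p_{x^*}(z)]\ \ge\ -p_{x^*}(0)=\Phi^*(x^*).\tag{1}$$

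Only $\xi|_Z$ matters in $d(x^*,\xi)$. We therefore take $\xi\in Z'$ and extend it linearly to $Y$ when necessary. We call $\xi\in Z'$ *admissible* if $d(x^*,\xi)<+\infty$ for some $x^*\in X^*$. A *multiplier at* $x^*$ is an element $y^*\in Y^*$ with $d(x^*,y^*)=\Phi^*(x^*)$.

We study the following two properties, the second at a feasible point $\bar w=(\bar x,\bar v)$.

**(A)** For every $x^*\in X^*$, $\ \Phi^*(x^*)=\min_{y^*\in Y^*}[F^*(x^*,-y^*)+g^*(y^*)]$.

**(B)** If $\Phi(\bar x)=F(\bar w)+g(\bar v)$, then

$$\partial\Phi(\bar x)=\{x^*:\ (x^*,-y^*)\in\partial F(\bar w)\text{ for some }y^*\in\partial g(\bar v)\}.$$

When no point is named, (B) is required at every feasible point.

Put $J(\bar w,x^*):=F(\bar w)+g(\bar v)-\langle x^*,\bar x\rangle$. Its infimum over the feasible points is $-\Phi^*(x^*)$, and we call $\bar w$ *$x^*$-optimal* if it attains this infimum. Equivalently, $\Phi(\bar x)=F(\bar w)+g(\bar v)$ and $x^*\in\partial\Phi(\bar x)$. We call $\bar w$ *regular* if $F(\bar w)+g(\bar v)=\Phi^{**}(\bar x)$, that is, if $\inf_{x^*}[J(\bar w,x^*)+\Phi^*(x^*)]=0$.

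In the identity

$$\begin{aligned}J(\bar w,x^*)+d(x^*,\xi)={}&\big[F(\bar w)+F^*(x^*,-\xi)-\langle x^*,\bar x\rangle+\xi(\bar v)\big]\\&+\big[g(\bar v)+g^*(\xi)-\xi(\bar v)\big]\end{aligned}\tag{2}$$

both brackets are nonnegative. So the relations $(x^*,-y^*)\in\partial F(\bar w)$ and $y^*\in\partial g(\bar v)$ hold together exactly when $\bar w$ is $x^*$-optimal and $y^*$ is a multiplier at $x^*$. Thus (B) at $\bar w$ says that a multiplier exists at each $x^*$ for which $\bar w$ is $x^*$-optimal. In particular, (A) implies (B).

A pair $(\tilde F,\tilde g)$ is a *bounded perturbation* of $(F,g)$ if $F-c\le\tilde F\le F+c$ and $g-c\le\tilde g\le g+c$ for some real $c$. It is an *$\varepsilon$-perturbation* if

$$F-\varepsilon\le\tilde F\le F\quad\text{and}\quad g-\varepsilon\le\tilde g\le g.$$

Bounded perturbations preserve the domains, the set $\operatorname{dom}\Phi^*$ and the admissible forms.

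## 3. Conjugate duality and perturbations.

Our qualification condition is

$$(C.Q_1)\qquad \mathbb R_+D=Z\ \text{ and every admissible form belongs to }Z^*.$$

We first relate it to sublevel sets, starting from a classical fact.

**Lemma 1.** *Let $\pi$ be a convex function from a vector space $W$ to $[-\infty,+\infty]$, with $\pi(0)\in\mathbb R$ and $\mathbb R_+\operatorname{dom}\pi=W$. Then some linear form $\xi$ satisfies $\xi\le\pi-\pi(0)$. In particular, if $\mathbb R_+D=Z$ and $x^*\in\operatorname{dom}\Phi^*$, then $d(x^*,\xi)=\Phi^*(x^*)$ for some $\xi\in Z'$.*

*Proof.* The set $\operatorname{dom}\pi$ is absorbing. Hence $\pi$ omits the value $-\infty$, and $\pi'(0;\cdot)$ is a finite sublinear minorant of $\pi-\pi(0)$. The Hahn–Banach theorem gives $\xi$. For the last assertion take $\pi=p_{x^*}|_Z$ and use (1). ∎

For $V\subset X$ and $\lambda>0$ let

$$D(V,\lambda):=\{u-v:\ F(x,v)+g(u)\le\lambda\text{ for some }x\in\lambda V\},$$

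and consider the property

$$D(V,\lambda)\text{ is a }\tau(Z,Z^*)\text{-neighbourhood of }0\text{ for some }\lambda>0.\tag{3}$$

A *slab* is a set $\{x:|\langle x^*,x\rangle|\le1\}$ with $x^*\in X^*$. Part (b) below adapts Moreau's duality between Mackey continuity and compactness of conjugate sublevel sets [10].

**Lemma 2.**

*(a) If (3) holds for every slab $V$, then $(C.Q_1)$ holds.*

*(b) If $(C.Q_1)$ holds and $\operatorname{dom}\Phi^*\ne\emptyset$, then (3) holds for every neighbourhood $V$ of $0$ in $X$.*

*Proof.* (a) Since $D(V,\lambda)\subset D$, the set $D$ is absorbing in $Z$. Suppose $d(x^*,\xi)<+\infty$, and let $V$ be the slab defined by $x^*$. On $D(V,\lambda)$ we have $p_{x^*}\le2\lambda$, hence $\xi\le d(x^*,\xi)+2\lambda$. So $\xi$ is $\tau(Z,Z^*)$-continuous, that is, $\xi\in Z^*$.

(b) Fix $x_0^*\in\operatorname{dom}\Phi^*$. Lemma 1 and $(C.Q_1)$ give $\xi_0\in Z^*$ with $d(x_0^*,\xi_0)=\Phi^*(x_0^*)$. Choose a continuous seminorm $\mu\ge2|x_0^*|$ with $[\mu\le1]\subset V$, and put

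$$q(z):=\inf_{x,v}\,[F(x,v)+g(v+z)+\mu(x)]\qquad(z\in Z).$$

This function is convex, has domain $D$ and is finite at $0$. By Lemma 1 there is $\xi_1\in Z'$ with $r:=q-q(0)-\xi_1\ge0$. The convex set $C:=\{z\in Z:r(z)<1\}$ is absorbing. Therefore

$$K:=\{\xi\in Z':\xi\le1\text{ on }C\}$$

is convex and $\sigma(Z',Z)$-compact, and the gauge of $C$ is $z\mapsto\max_{\xi\in K}\xi(z)$.

We claim that $m:=\xi+\xi_1$ is admissible for every $\xi\in K$. If $r(z)<+\infty$, then $z/(1+r(z))\in C$. Hence $\xi\le1+r$, that is, $m\le q+1-q(0)$. The convex function

$$\psi(x):=\inf_{u,v}\,[F(x,v)+g(u)-m(u-v)]$$

thus satisfies $\psi+\mu\ge q(0)-1$, and it is not identically $+\infty$. Consequently $\pi(x):=\inf_{x'}[\psi(x')+\mu(x'-x)]$ is convex and finite, with $\pi\le\psi$ and $\pi\le\pi(0)+\mu$. Lemma 1 gives a linear form $x^*\le\pi-\pi(0)$. It is continuous because $x^*\le\mu$. Moreover $d(x^*,m)=\sup(x^*-\psi)\le-\pi(0)$, which proves the claim.

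As $0\in K$, condition $(C.Q_1)$ now gives $\xi_1\in Z^*$ and $K\subset Z^*$. The set $K-K$ is absolutely convex and $\sigma(Z^*,Z)$-compact, and $C\supset\frac12(K-K)^\circ$. Hence

$$U:=\{z\in C:\ |\xi_0(z)|\le1,\ |\xi_1(z)|\le1\}$$

is a $\tau(Z,Z^*)$-neighbourhood of $0$.

For $z\in U$ we have $q(z)<q(0)+2$. So $z=u-v$ with $F(x,v)+g(u)+\mu(x)\le q(0)+2$ for some $x$. On the other hand, by (1),

$$F(x,v)+g(u)\ge\langle x_0^*,x\rangle+\xi_0(z)-\Phi^*(x_0^*)\ge-\tfrac12\mu(x)-1-\Phi^*(x_0^*).$$

These two inequalities bound $\mu(x)$ and $F(x,v)+g(u)$ from above, independently of $z\in U$. Thus $U\subset D(V,\lambda)$ for large $\lambda$. ∎

Our perturbations are built by repeating one operation. Let $\varphi$ be a proper convex function on a Hausdorff locally convex space $W$, let $a\in\operatorname{dom}\varphi$ and let $\eta\ge0$. The function obtained by *lowering $\varphi$ at $a$ by $\eta$* is

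$$\varphi[a,\eta](w):=\varphi(a)-\eta+\inf_{t\ge1}\frac{\varphi(a+t(w-a))-\varphi(a)+\eta}{t}.\tag{4}$$

This operation preserves both lower semicontinuity and suitable discontinuous affine minorants.

**Lemma 3.**

*(a) The function $\varphi[a,\eta]$ is convex, lies between $\varphi-\eta$ and $\varphi$, and equals $\varphi(a)-\eta$ at $a$.*

*(b) If $b\le\varphi$ is affine, continuous or not, and $b(a)\le\varphi(a)-\eta$, then $b\le\varphi[a,\eta]$.*

*(c) If $\varphi$ is lsc, so is $\varphi[a,\eta]$.*

*(d) Let $\varphi_0=\varphi$ and $\varphi_n=\varphi_{n-1}[a_n,\eta_n]$, with $\sum_{n\ge1}\eta_n<+\infty$. Then $(\varphi_n)$ decreases to a convex function lying between $\varphi-\sum_{n\ge1}\eta_n$ and $\varphi$. The limit is lsc if $\varphi$ is.*

*Proof.* For (a)–(c) we may assume $a=0$ and $\varphi(0)=0$. Then

$$\varphi[0,\eta](w)=\inf_{0<s\le1}\,[s\varphi(w/s)-(1-s)\eta].$$

The function $s\varphi(w/s)$ is convex in $(w,s)$. It is at least $\varphi(w)$, with equality for $s=1$, and it vanishes for $w=0$. This gives (a). In (b), the bracket is at least $s\,b(w/s)+(1-s)b(0)=b(w)$.

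For (c), put

$$H(w,s):=\sup_{w^*\in\operatorname{dom}\varphi^*}[\langle w^*,w\rangle-s\varphi^*(w^*)].$$

This function is lsc on $W\times[0,1]$, and equals $s\varphi(w/s)$ for $s>0$. Since $\varphi^*\ge0$, it increases to $H(w,0)$ as $s\downarrow0$. Therefore $\varphi[0,\eta](w)=\min_{0\le s\le1}[H(w,s)-(1-s)\eta]$, which is lsc by compactness of $[0,1]$.

In (d), the limit equals $\sup_n(\varphi_n-\sum_{j>n}\eta_j)$, so the assertions follow from (a) and (c). ∎

**Lemma 4.** *Let $b$ be an affine minorant of $\varphi$, continuous or not. Let $\varphi(\bar w)-b(\bar w)<\varepsilon$ and $S\subset\operatorname{dom}\varphi$. There is a convex function $\tilde\varphi$ such that:*

- *$\max(\varphi-\varepsilon,b)\le\tilde\varphi\le\varphi$ and $\tilde\varphi(\bar w)=b(\bar w)$;*
- *for each $w\in S$, $\tilde\varphi=b$ at some point $\bar w+s(w-\bar w)$ with $0<s\le1$.*

*If $\varphi$ is lsc and $S$ is countable, $\tilde\varphi$ can be chosen lsc.*

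*Proof.* For $w\in\operatorname{dom}\varphi$, convexity gives $(\varphi-b)(\bar w+s(w-\bar w))<\varepsilon$ for small $s>0$. So $\max(\varphi-\varepsilon,b)$ proves the first assertion.

For the second, we may write $S=\{w_n:n\ge1\}$. Put $\eta_0:=(\varphi-b)(\bar w)$ and $\varphi_0:=\varphi[\bar w,\eta_0]$. The function $\varphi_0-b$ is convex and nonnegative, vanishes at $\bar w$, and is finite at each $w_n$. Hence there are points $a_n=\bar w+s_n(w_n-\bar w)$, with $0<s_n\le1$, such that

$$(\varphi_0-b)(a_n)\le2^{-n}(\varepsilon-\eta_0).$$

Define inductively $\eta_n:=(\varphi_{n-1}-b)(a_n)$ and $\varphi_n:=\varphi_{n-1}[a_n,\eta_n]$. By Lemma 3,

$$b\le\varphi_n\le\varphi_{n-1},\qquad\varphi_n(a_n)=b(a_n),\qquad 0\le\eta_n\le2^{-n}(\varepsilon-\eta_0).$$

The limit given by Lemma 3(d) has the required properties. ∎

**Proposition 1.** *Let $\bar w=(\bar x,\bar v)$ be feasible, $x^*\in X^*$ and $\varepsilon>0$.*

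*(a) Suppose $\mathbb R_+D\ne Z$ and $J(\bar w,x^*)+\Phi^*(x^*)<\varepsilon$. There is an $\varepsilon$-perturbation for which $\bar w$ is $x^*$-optimal and no multiplier at $x^*$ exists. It can be chosen lsc if $(F,g)$ is lsc.*

*(b) Suppose $\mathbb R_+D=Z$, $\xi\in Z'$ and $J(\bar w,x^*)+d(x^*,\xi)<\varepsilon$. Let $S\subset Z$. There is an $\varepsilon$-perturbation for which $\bar w$ is $x^*$-optimal and every multiplier at $x^*$ agrees with $\xi$ on $S$. It can be chosen lsc if $(F,g)$ is lsc and $S$ is countable.*

*Proof.* (a) We first make $\bar w$ optimal. Put $\eta:=J(\bar w,x^*)+\Phi^*(x^*)\in[0,\varepsilon)$, $F_0:=F[\bar w,\eta]$ and $g_0:=g[\bar v,\eta]$. For $w=(x,v)$, the quotients

$$\alpha(t):=\frac{F(\bar w+t(w-\bar w))-F(\bar w)}t,\qquad\beta(t):=\frac{g(\bar v+t(v-\bar v))-g(\bar v)}t$$

are nondecreasing in $t>0$. By the definition of $\eta$,

$$\alpha(t)+\beta(t)+\eta/t\ge\langle x^*,x-\bar x\rangle.$$

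Using this at $\min(t,t')$, we get for all $t,t'\ge1$

$$[\alpha(t)+\eta/t]+[\beta(t')+\eta/t']\ge\langle x^*,x-\bar x\rangle.$$

By (4), this gives $F_0(w)-F_0(\bar w)+g_0(v)-g_0(\bar v)\ge\langle x^*,x-\bar x\rangle$. So $\bar w$ is $x^*$-optimal for $(F_0,g_0)$.

Next we empty one of the two subdifferentials without changing any value at a feasible point. The convex cone $P:=\mathbb R_+D$ is not a subspace. So there are $\hat u\in\operatorname{dom}g$ and $\hat w=(\hat x,\hat v)\in\operatorname{dom}F$ with $\hat v-\hat u\notin P$. Hence $\bar v-\hat u\notin P$ or $\hat v-\bar v\notin P$. Put $\eta_n:=2^{-n}(\varepsilon-\eta)$ for $n\ge1$.

Suppose $\bar v-\hat u\notin P$. Let $a_n:=\bar v+4^{-n}(\hat u-\bar v)$, so that $\bar v-a_n\notin P$. If $(x,v)$ is feasible and $t>1$, then $a_n+t(v-a_n)\notin\operatorname{dom}g$. Indeed, otherwise $(t-1)(v-a_n)\in D$, and together with $\bar v-v\in D$ this would give $\bar v-a_n\in P$. By (4), lowering at $a_n$ therefore leaves the value at $v$ unchanged.

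Lower $g_0$ successively at $a_n$ by $\eta_n$, and let $\tilde g$ be the limit. Then $(F_0,\tilde g)$ is an $\varepsilon$-perturbation for which $\bar w$ is $x^*$-optimal. Moreover

$$4^n\big(\tilde g(a_n)-\tilde g(\bar v)\big)\le g_0(\hat u)-g_0(\bar v)-2^n(\varepsilon-\eta)\longrightarrow-\infty.$$

Thus $\partial\tilde g(\bar v)=\emptyset$, and by (2) there is no multiplier at $x^*$.

Suppose now $\hat v-\bar v\notin P$. Let $a_n=(x_n,v_n):=\bar w+4^{-n}(\hat w-\bar w)$. If $w=(x,v)$ is feasible and $t>1$, then $a_n+t(w-a_n)\notin\operatorname{dom}F$. Otherwise $(t-1)(v_n-v)\in D$, and together with $v-\bar v\in D$ this would give $v_n-\bar v\in P$. Lowering $F_0$ successively at $a_n$ by $\eta_n$, we obtain as before an $\varepsilon$-perturbation $(\tilde F,g_0)$ for which $\bar w$ is $x^*$-optimal and $\partial\tilde F(\bar w)=\emptyset$.

In both cases lower semicontinuity is preserved, by Lemma 3.

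(b) Choose $S_F\subset\operatorname{dom}F$ and $S_g\subset\operatorname{dom}g$ such that

$$S\cup(-S)\subset\mathbb R_+(S_g-\operatorname{proj}_YS_F),$$

taking them countable if $S$ is countable. The affine functions

$$b_F(x,v):=\langle x^*,x\rangle-\xi(v)-F^*(x^*,-\xi),\qquad b_g(u):=\xi(u)-g^*(\xi)$$

minorize $F$ and $g$. By (2), $(F-b_F)(\bar w)<\varepsilon$ and $(g-b_g)(\bar v)<\varepsilon$. Apply Lemma 4 to $(F,b_F,\bar w,S_F)$ and to $(g,b_g,\bar v,S_g)$. The resulting functions satisfy

$$\tilde F(x,v)+\tilde g(v)-\langle x^*,x\rangle\ge-F^*(x^*,-\xi)-g^*(\xi),$$

with equality at $\bar w$. So $\bar w$ is $x^*$-optimal for $(\tilde F,\tilde g)$.

Let $y^*$ be a multiplier of this pair at $x^*$. Then $y^*\in\partial\tilde g(\bar v)$ and $(x^*,-y^*)\in\partial\tilde F(\bar w)$. Testing these relations at the contact points of Lemma 4 gives, for $u\in S_g$ and $(x,v)\in S_F$,

$$\langle y^*,u-\bar v\rangle\le\xi(u-\bar v),\qquad\langle y^*,\bar v-v\rangle\le\xi(\bar v-v).$$

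Adding, we find $y^*\le\xi$ on $S\cup(-S)$. Hence $y^*=\xi$ on $S$. ∎

## 4. The main results.

**Theorem 1.** *Let $(F,g)$ be a pair. Under $(C.Q_1)$, every bounded perturbation of $(F,g)$ satisfies (A) and (B). If $\Phi$ has a continuous affine minorant, the following assertions are equivalent:*

*(i) $(C.Q_1)$ holds;*

*(ii) (3) holds for every slab $V$;*

*(iii) (3) holds for every neighbourhood $V$ of $0$ in $X$;*

*(iv) every bounded perturbation satisfies (A);*

*(v) for some $\varepsilon>0$, every $\varepsilon$-perturbation satisfies (B).*

*If $\bar w$ is a regular point of $(F,g)$, it suffices in (v) to require (B) at $\bar w$.*

*Proof.* Assume $(C.Q_1)$. If $\Phi^*(x^*)=+\infty$, every $y^*$ is a multiplier at $x^*$, by (1). Otherwise Lemma 1 gives $\xi\in Z'$ with $d(x^*,\xi)=\Phi^*(x^*)$. This form is admissible, hence continuous, and any continuous linear extension of it to $Y$ is a multiplier. So (A) and (B) hold. Since $(C.Q_1)$ passes to bounded perturbations, the first assertion follows, together with (i)⇒(iv)⇒(v).

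Lemma 2 gives (i)⇒(iii)⇒(ii)⇒(i).

Assume (v). Choose $x_0^*\in\operatorname{dom}\Phi^*$, and then a feasible $\bar w$ with

$$J(\bar w,x_0^*)+\Phi^*(x_0^*)<\varepsilon.\tag{5}$$

If a regular point $\bar w$ is prescribed, choose instead $x_0^*$ so that (5) holds. We shall use (B) only at $\bar w$.

Proposition 1(a) shows that $\mathbb R_+D=Z$. By Lemma 1 there is $\xi_0\in Z'$ with $d(x_0^*,\xi_0)=\Phi^*(x_0^*)$. Let $\xi_1$ be admissible, with $d(x_1^*,\xi_1)<+\infty$, and put

$$(x_\theta^*,\xi_\theta):=(1-\theta)(x_0^*,\xi_0)+\theta(x_1^*,\xi_1).$$

By (5) and the convexity of $d$, there is $\theta_0\in(0,1]$ such that

$$J(\bar w,x_\theta^*)+d(x_\theta^*,\xi_\theta)<\varepsilon\qquad(0\le\theta\le\theta_0).\tag{6}$$

For such $\theta$, apply Proposition 1(b) to $(x_\theta^*,\xi_\theta)$ with $S=Z$. By (B), the perturbed pair has a multiplier at $x_\theta^*$, and this multiplier equals $\xi_\theta$ on $Z$. So $\xi_0$ and $\xi_{\theta_0}$ belong to $Z^*$, and therefore so does $\xi_1$. ∎

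Thus, among pairs with $\operatorname{dom}\Phi^*\neq\emptyset$, any condition which implies (B) and survives small uniform perturbations implies $(C.Q_1)$.

We turn to lsc data. A topological space is *countably tight* if each point in the closure of a set lies in the closure of a countable subset of that set. Metrizable spaces have this property. The use of countable tests and of the Lindelöf property for weak topologies goes back to Corson [7].

**Theorem 2.** *Let $(F,g)$ be an lsc pair such that $\Phi$ has a continuous affine minorant. Consider the assertion*

*(vi) for some $\varepsilon>0$, every lsc $\varepsilon$-perturbation satisfies (B).*

*(a) If (vi) holds, then $\mathbb R_+D=Z$, and on each countable subset of $Z$ each admissible form agrees with some element of $Y^*$.*

*(b) If $Z$, with the topology induced by $Y$, is separable or countably tight, then (vi) is equivalent to (i)–(v).*

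*Both statements remain true if (B) is required in (vi) only at one prescribed regular point of $(F,g)$.*

*Proof.* (a) Choose $\bar w$ and $x_0^*$ as in (5). The lsc form of Proposition 1(a) gives $\mathbb R_+D=Z$. Let $\xi_1$ be admissible and let $S\subset Z$ be countable. Construct $\xi_\theta$ as in (6). By the lsc form of Proposition 1(b) and by (B) at $\bar w$, each of $\xi_0$ and $\xi_{\theta_0}$ agrees on $S$ with an element of $Y^*$. The same is then true of their linear combination $\xi_1$.

(b) Clearly (v)⇒(vi). Assume (vi), and let $\xi$ be admissible.

Suppose $Z$ has a countable dense subset $S$. For $z\in Z$, choose $y_z^*\in Y^*$ equal to $\xi$ on $S\cup\{z\}$. By density, all the $y_z^*$ have the same restriction to $Z$. This restriction is $\xi$, so $\xi\in Z^*$.

Suppose $Z$ is countably tight, and let $z\in Z$ lie in the closure of $\ker\xi$. Then $z$ lies in the closure of a countable set $S\subset\ker\xi$. Some continuous form agrees with $\xi$ on $S\cup\{z\}$, so $\xi(z)=0$. Thus $\ker\xi$ is closed in $Z$, and $\xi\in Z^*$. ∎

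Call $\xi\in Z'$ *countably determined* if it vanishes on $Z\cap\bigcap_n\ker y_n^*$ for some sequence $(y_n^*)$ in $Y^*$. We weaken $(C.Q_1)$ to

$$(C.Q_2)\qquad\mathbb R_+D=Z\ \text{ and every countably determined admissible form belongs to }Z^*.$$

**Theorem 3.** *Let $(F,g)$ be a pair such that $\operatorname{epi}F\times\operatorname{epi}g$ is Lindelöf in the weak topology. Then $(C.Q_2)$ implies (A) and (B).*

*Proof.* Let $x^*\in\operatorname{dom}\Phi^*$ and $p:=p_{x^*}$. For $j\ge1$, the set

$$E_j:=\{(x,v,r,u,s)\in\operatorname{epi}F\times\operatorname{epi}g:\ r+s-\langle x^*,x\rangle\le p(0)-1/j\}$$

is weakly closed in $\operatorname{epi}F\times\operatorname{epi}g$, hence Lindelöf. By the definition of $p(0)$, we have $u\ne v$ on $E_j$. So $E_j$ is covered by the weakly open sets $\{\langle y^*,u-v\rangle\ne0\}$, $y^*\in Y^*$, and countably many of them suffice.

Collect the corresponding forms, for all $j$, in a sequence $(y_n^*)$, and put $N:=Z\cap\bigcap_n\ker y_n^*$. No point of any $E_j$ has $u-v\in N$. Hence $p\ge p(0)$ on $N$.

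The convex function $\pi(z):=\inf_{z'\in N}p(z+z')$ on $Z$ satisfies $\pi\le p$, and equals $p(0)$ on $N$. Lemma 1 gives $\xi\in Z'$ with $\xi\le\pi-p(0)$. This form vanishes on $N$, and $d(x^*,\xi)=\Phi^*(x^*)$ by (1). By $(C.Q_2)$ it is continuous, so it extends to a multiplier at $x^*$. ∎

We now specialize to composite functions. Let $Y_+$ be a convex cone containing $0$, with dual cone $Y_+^*$. Let $f$ and $g$ be proper and convex, let $h:X\to Y\cup\{+\infty\}$ be $Y_+$-convex, and let $g$ be nondecreasing on $\operatorname{im}h+Y_+$. Compositions with $h$ equal $+\infty$ outside $\operatorname{dom}h$. Assume that $f+g\circ h$ is proper, and put

$$F(x,v):=f(x)+\delta_{\operatorname{epi}h}(x,v).\tag{7}$$

Then $D=\operatorname{dom}g-h(\operatorname{dom}f\cap\operatorname{dom}h)-Y_+$.

**Corollary 1.** *If the pair $(F,g)$ given by (7) satisfies $(C.Q_1)$, or the Lindelöf assumption of Theorem 3 and $(C.Q_2)$, then*

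*(a) $(f+g\circ h)^*(x^*)=\min_{y^*\in Y_+^*}[g^*(y^*)+(f+y^*\circ h)^*(x^*)]$ for every $x^*\in X^*$;*

*(b) $\partial(f+g\circ h)(x)=\bigcup_{y^*\in\partial g(h(x))\cap Y_+^*}\partial(f+y^*\circ h)(x)$ for every $x\in\operatorname{dom}(f+g\circ h)$.*

*Proof.* By monotonicity $\Phi=f+g\circ h$, and for $x\in\operatorname{dom}\Phi$ the infimum is attained at $v=h(x)$. The value $F^*(x^*,-y^*)$ is $(f+y^*\circ h)^*(x^*)$ if $y^*\in Y_+^*$, and $+\infty$ otherwise. Hence $(x^*,-y^*)\in\partial F(x,h(x))$ if and only if $y^*\in Y_+^*$ and $x^*\in\partial(f+y^*\circ h)(x)$. So (A) and (B) give (a) and (b). ∎

When $Z$ is metrizable, failure of $(C.Q_1)$ makes (A) fail generically. Let $\mathcal P$ be the set of all bounded perturbations of a pair $(F,g)$ or, if that pair is lsc, the set of the lsc ones. In both cases $\mathcal P$ is complete for the metric

$$\rho\big((F_1,g_1),(F_2,g_2)\big):=\sup_{\operatorname{dom}F}|F_1-F_2|+\sup_{\operatorname{dom}g}|g_1-g_2|.$$

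**Corollary 2.** *Let $Z$ be metrizable and $\operatorname{dom}\Phi^*\ne\emptyset$. If $(C.Q_1)$ holds, every pair in $\mathcal P$ satisfies (A). Otherwise, the pairs satisfying (A) form a meagre subset of $\mathcal P$.*

*Proof.* Only the second assertion needs proof. Choose $x^*\in\operatorname{dom}\Phi^*$. If $\mathbb R_+D=Z$, choose it so that $d(x^*,\xi_1)<+\infty$ for some $\xi_1\notin Z^*$. These properties of $x^*$ are common to all pairs in $\mathcal P$.

We first show that the pairs without a multiplier at $x^*$ are dense. Take any pair in $\mathcal P$, any $\varepsilon>0$, and $\bar w$ satisfying (5) for that pair with $x_0^*=x^*$. If $\mathbb R_+D\ne Z$, apply Proposition 1(a). Otherwise (6) holds with $x_\theta^*=x^*$, and one of $\xi_0$, $\xi_{\theta_0}$ is discontinuous. Apply Proposition 1(b) to this form, taking for $S$ a null sequence along which it does not tend to $0$. No continuous form agrees with it on $S$, so the perturbed pair has no multiplier at $x^*$.

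Let $(U_n)$ be a base of neighbourhoods of $0$ in $Z$, with polars $U_n^\circ\subset Z^*$. Let $\mathcal P_n$ be the set of pairs for which

$$\min_{\xi\in U_n^\circ}d(x^*,\xi)-\Phi^*(x^*)=0.$$

The minimum is attained by weak* compactness. The left side varies by at most $2\rho$ between two pairs, so $\mathcal P_n$ is closed. Its members have a multiplier at $x^*$, so its interior is empty. Every pair satisfying (A) belongs to some $\mathcal P_n$. ∎

## 5. Comparison with earlier qualification conditions.

We begin by showing that Corollary 1 strictly extends the main theorem of [6].

**Proposition 2.** *For the pair given by (7), $(C.Q_0)$ implies $(C.Q_1)$. The converse fails, even for the sum of two lsc functions.*

*Proof.* The topology induced on $Z$ by the Mackey topology of $Y$ has dual $Z^*$, so it is coarser than $\tau(Z,Z^*)$. Let $V$ be a slab. We may take $\lambda>0$ in $(C.Q_0)$, and the set appearing there is contained in $D(V,2\lambda)$. Lemma 2(a) gives $(C.Q_1)$.

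For the counterexample, let $T:\ell^1\to\ell^2$ be a bounded linear surjection, and let $B$ be the closed unit ball of $\ell^2$. Take $X=Y=\ell^\infty$ with the topology $\sigma(\ell^\infty,\ell^1)$, and

$$h=\mathrm{Id},\qquad Y_+=\{0\},\qquad f=\delta_{\{0\}},\qquad g=\delta_{T^*B}.$$

Then $D=T^*B$ is weak* compact and $\mathbb R_+D=Z=T^*(\ell^2)$. If $\xi$ is admissible, then $\xi\circ T^*$ is bounded on $B$. So $\xi\circ T^*=\langle Ta,\cdot\rangle$ for some $a\in\ell^1$, and $\xi=a|_Z$. Thus $(C.Q_1)$ holds.

If $(C.Q_0)$ held, we would have $K^\circ\cap Z\subset T^*B$ for some absolutely convex weakly compact $K\subset\ell^1$. Since $T^*$ is injective, this gives $(TK)^\circ\subset B$, hence $B\subset TK$. This is impossible, because $K$ is norm compact by Schur's theorem. ∎

Now let $h=A$ be linear and continuous, and let $Y_+=\{0\}$. The domain of $F$ lies in the graph of $A$. So the perturbations of $F$ correspond exactly to those of $f$, and $F$ is lsc if and only if $f$ is. Property (B) at $(\bar x,A\bar x)$ reads

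$$\partial(f+g\circ A)(\bar x)=\partial f(\bar x)+A^*\partial g(A\bar x).\tag{8}$$

If $f$ and $g$ are lsc, every feasible point is regular. We continue to assume that $f+g\circ A$ is proper. The next result is a converse for Azé's condition [3].

**Corollary 3.** *Let $X$ and $Y$ be normed spaces, and let $f+g\circ A$ have a continuous affine minorant. The following are equivalent:*

*(a) there are $\lambda,s>0$ with $s\mathbb B_Y\cap Z\subset[g\le\lambda]-A([f\le\lambda]\cap\lambda\mathbb B_X)$, where $\mathbb B_X$ and $\mathbb B_Y$ are the closed unit balls;*

*(b) for some $\varepsilon>0$, every $\varepsilon$-perturbation of $(f,g)$ satisfies (8) at every point of $\operatorname{dom}(f+g\circ A)$.*

*Proof.* Assertion (a) implies $(C.Q_0)$, hence (b).

Assume (b). The metrizable space $Z$ carries its Mackey topology, so Theorem 1(iii) gives $s\mathbb B_Y\cap Z\subset D(\mathbb B_X,\lambda)$ for some $s,\lambda>0$. Each $z\in s\mathbb B_Y\cap Z$ is thus of the form $u-Ax$, with

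$$\|x\|\le\lambda,\qquad\|u\|\le s+\lambda\|A\|,\qquad f(x)+g(u)\le\lambda.$$

By (A) at a point of $\operatorname{dom}\Phi^*$, both $f$ and $g$ have continuous affine minorants. They are therefore bounded below on bounded sets. So $f(x)$ and $g(u)$ are bounded above independently of $z$, and (a) follows on enlarging $\lambda$. ∎

**Corollary 4.** *Let $X$ and $Y$ be Fréchet spaces, let $f$ and $g$ be lsc, and fix $\bar x\in\operatorname{dom}(f+g\circ A)$. The following are equivalent:*

*(a) $\mathbb R_+(\operatorname{dom}g-A(\operatorname{dom}f))$ is a closed subspace of $Y$;*

*(b) for some $\varepsilon>0$, every lsc $\varepsilon$-perturbation of $(f,g)$ satisfies (8) at $\bar x$.*

*Proof.* The Attouch–Brézis theorem in Fréchet spaces [14, Theorem 2.8.3] states that (a) implies (8) for proper lsc convex functions. Perturbations do not change the domains, so (a) implies (b).

Assume (b). By Theorem 2, $\mathbb R_+D=Z$ and assertion (iii) of Theorem 1 holds. It remains to show that $Z$ is closed.

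Since $Z$ is a Mackey space, there are decreasing bases $(V_n)_{n\ge1}$ and $(U_n)_{n\ge1}$ of open absolutely convex neighbourhoods of $0$ in $X$ and $Y$, and numbers $\lambda_n\ge1$, such that $U_n\cap Z\subset D(V_n,\lambda_n)$. Put $t_n:=2^{-n}/\lambda_n$.

Let $z$ belong to the closure of $Z$. By successive approximation,

$$z=z_0+\sum_{n\ge1}t_nz_n,\qquad z_0\in Z,\quad z_n\in U_n\cap Z.$$

The function $k(x,y):=f(x)+g(Ax+y)$ is convex and lsc. Choose $x_n\in\lambda_nV_n$ with $k(x_n,z_n)\le\lambda_n$. Since $t_nx_n\in2^{-n}V_n$, the convex combinations

$$\Big(1-\sum_{n=1}^Nt_n\Big)(\bar x,0)+\sum_{n=1}^Nt_n(x_n,z_n)$$

converge to a point $(x,z-z_0)$. Along them $k\le|k(\bar x,0)|+1$. Hence $k(x,z-z_0)<+\infty$, so $z-z_0\in D$ and $z\in Z$. ∎

The first example below shows that Theorem 3 goes beyond Mackey continuity. It also shows that Theorem 2(b) needs some assumption on $Z$.

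**Example 1.** Let $\Gamma$ be uncountable. Let $X=Y$ be the space of finitely supported real families on $\Gamma$, with the weak topology defined by the countably supported families. We claim that (A) holds for the sum of two lsc proper convex functions $f$ and $g$ whenever $\mathbb R_+(\operatorname{dom}g-\operatorname{dom}f)$ is a subspace.

Let $L:=\{0\}\cup\{e_\gamma:\gamma\in\Gamma\}$, where the $e_\gamma$ are the unit vectors. Each neighbourhood of $0$ omits only countably many points of $L$. It follows that $L\times M$ is Lindelöf whenever $M$ is. Indeed, given an open cover, countably many open rectangles subordinate to it cover $\{0\}\times M$, and they cover all but countably many of the slices $\{e_\gamma\}\times M$.

The space $Y\times M$ is a countable union of continuous images of the spaces $L^n\times[-n,n]^n\times M$. It is therefore Lindelöf too. Hence $Y^3\times\mathbb R^2$ is Lindelöf, and so is its closed subset $\operatorname{epi}F\times\operatorname{epi}g$.

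A countably determined form on $Z$ depends only on countably many coordinates, so it is continuous. Thus $(C.Q_2)$ reduces to $\mathbb R_+D=Z$, and Theorem 3 proves the claim.

Now take $f=\delta_{\{0\}}$ and $g(y)=\sum_\gamma|y_\gamma|$. Every lsc bounded perturbation of $(f,g)$ satisfies (A). Yet $y\mapsto\sum_\gamma y_\gamma$ is admissible and discontinuous. So $(C.Q_1)$ fails, and the value function $p_{x^*}=g$ is not Mackey continuous.

The second example explains why, for nonlinear $h$, the converse is stated for perturbations of $F$, which need not have the form (7).

**Example 2.** Let $T$ be a compact, injective, self-adjoint operator on $X=\ell^2$. Take

$$Y=\mathbb R\times\ell^2,\quad Y_+=\mathbb R_+\times\{0\},\quad f=0,\quad h(x)=(\|x\|,Tx),\quad g(t,y)=t+\delta_{\{0\}}(y).$$

Then $\Phi=\delta_{\{0\}}$. Since $T$ has dense range, for each $x^*$ there is $y$ with $\|x^*-Ty\|\le1$, and $(1,y)$ is a multiplier at $x^*$. A convex function at bounded uniform distance from $f$ or from $g$ differs from it by a constant. So (A) survives all bounded convex perturbations of $f$ and $g$ with $h$ fixed.

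However, $Z=\mathbb R\times T(\ell^2)$. For $x^*\notin T(\ell^2)$, the form $(t,Tx)\mapsto t+\langle x^*,x\rangle$ is admissible and discontinuous. Thus $(C.Q_1)$ fails.

One case is not settled here. For lsc pairs with $Z$ neither separable nor countably tight, Theorem 2(a) gives a necessary condition for (vi) and $(C.Q_1)$ is a sufficient one, but we have no general characterization.

**Résumé substantiel en français.** Soient $F$ et $g$ deux fonctions convexes propres sur des espaces localement convexes séparés, et soit $\Phi(x)=\inf_v[F(x,v)+g(v)]$, supposée non identiquement égale à $+\infty$. Ce cadre contient les fonctions $f+g\circ h$ de [6]. La condition $(C.Q_1)$ demande que le cône engendré par $\operatorname{dom}g-\operatorname{proj}_Y(\operatorname{dom}F)$ soit un sous-espace $Z$, et que toute forme linéaire donnant une valeur duale finie soit continue sur $Z$. Elle est strictement plus faible que la condition de [6] et entraîne les formules de la conjuguée et du sous-différentiel.

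Si $\Phi$ possède une minorante affine continue, $(C.Q_1)$ équivaut à la validité de la formule du sous-différentiel pour toutes les perturbations convexes de $F$ et $g$ uniformément assez petites (Théorème 1). Pour des données semi-continues inférieurement, les perturbations semi-continues inférieurement suffisent lorsque $Z$ est séparable ou d'étroitesse dénombrable (Théorème 2). On en déduit une réciproque du théorème d'Attouch–Brézis dans les espaces de Fréchet. Enfin, si le produit des épigraphes est faiblement de Lindelöf, les formules subsistent lorsque la continuité n'est exigée que pour les formes dénombrablement déterminées (Théorème 3).
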